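\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\He}{{\rm He}}
\newcommand{\sgn}{{\rm sign}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf The exact power envelope for testing independence against arbitrary alternatives when only one dimension is large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider testing the independence of a small vector $X$ and a $p$-dimensional vector $Y$ from $n$ observations. Trace criteria are built for linear dependence, and distance and kernel tests are known to see little more when $p$ is large. We determine what any test can see. The vector $Y$ is spherical, and the dependence has an unknown orientation but no prescribed model, smoothness or low-dimensional structure. Its strength is measured by a mean square contingency $\phi^2$. If $2n\phi^2/p$ stays below one and a Lindeberg condition holds, then only the first two conditional moments of the direction of $Y$ enter the limiting likelihood ratio, and the best attainable power has a closed form. A second formula covers affine invariant tests for a normal $Y$ with unknown mean and covariance. For a binary $X$ and $n=o(p)$, it follows that the trace test of Li, Chen and Yao is asymptotically most powerful invariant against every dependence of $X$ on the direction of an isotropic normal $Y$. The proofs rest on an exponential inequality, with the optimal constant, for spherical harmonics of all degrees.
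\end{abstract}

\noindent{\it Keywords:} High-dimensional testing; Independence test; Inverse regression; Power envelope; Spherical harmonics.

\section{Introduction}

Many studies relate a few measurements to a long list of others, such as a disease status to an expression profile, or a gene with one exon to a gene with dozens. The first question is whether the two are related at all. There is seldom a reason to believe that the relation is linear.

Formally, let $(X_i,Y_i)$, $i=1,\ldots,n$, be a sample from $(X,Y)\in\R^{p_1}\times\R^p$, where $p_1$ is small and $p$ is large. The hypotheses are
\begin{equation}\label{hyp}
H_0:\ X\text{ and }Y\text{ are independent}\qquad\text{vs.}\qquad H_1:\ X\text{ and }Y\text{ are dependent}.
\end{equation}
Let $S_{ab}$, $a,b\in\{x,y\}$, be the blocks of the unbiased sample covariance matrix. \citet{LCY} studied the trace statistic
\begin{equation}\label{Tn}
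T_n=\frac{(n-1)\hat\gamma_{xy}}{\sqrt{2k_n\hat\gamma_{xx}\hat\gamma_{yy}}},\qquad
\hat\gamma_{ab}=k_n\Big\{\tr(S_{ab}S_{ba})-\frac{\tr S_{aa}\,\tr S_{bb}}{n-1}\Big\},
\end{equation}
with $k_n=(n-1)^2/\{(n-2)(n+1)\}$. For normal data they proved that its null limit is $N(0,1)$ even if $p_1$ is fixed. In their simulations it was more powerful than the corrected tests of Wilks and Pillai, with or without normality. Outside the normal model, however, $H_1$ is much larger than the set of laws with nonzero cross-covariance. One would like to know how much power is available against the rest of $H_1$, and whether a trace statistic gives any of it away.

Earlier work bearing on this question falls into three groups.
\begin{enumerate}
\item Limit laws are known for many criteria based on covariances; see \citet{SR}, \citet{JBZ}, \citet{YP}, \citet{BDP} and \citet{HLi}. \citet{RISW} gave a minimax lower bound for normal alternatives.
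\item Distance covariance \citep{SRB} and kernel tests are consistent against all alternatives in fixed dimension, but lose power as the dimension grows \citep{RRPSW}. \citet{ZZYS}, \citet{GFLS}, \citet{HS} and \citet{YZ} identify the features of an alternative that these statistics still detect. These results leave open whether another test could detect more, a question raised at the end of \citet{ZZYS}.
\item Exact power envelopes are known for alternatives of a specified form, such as spiked normal models \citep{OMH,JO} and rotationally symmetric laws on the sphere \citep{CPV}. For single-index models, the role of the conditional moments of $Y$ given $X$ is understood through the work of \citet{MM} and \citet{DPLB}.
\end{enumerate}
Thus the exact results treat either particular tests or particular families of alternatives.

Our objective is an exact answer that has neither restriction. We take a spherical $Y$ and a joint law of any form, and we give the statistician this law up to a rotation of $Y$. For samples up to a size proportional to $p$, we find the limiting likelihood ratio and the power of the best test. Apart from what the length of $Y$ reveals, only two features of the alternative matter. They are the first two inverse moments, on which sliced inverse regression \citep{KCLi} and sliced average variance estimation \citep{CW} are based. To our knowledge, no power envelope of this generality has been obtained before.

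Section 2 states the main theorems. Section 3 applies them to the trace criteria and shows that the range of sample sizes cannot be much enlarged. Section 4 contains some remarks, and the proofs are in Section 5.

\section{Optimal tests of independence in high dimensions}

\subsection{Test statistic and its asymptotic distribution}

Throughout, $n$ and $p$ tend to infinity and the law $P$ of $(X,Y)$ may change with them. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. Suppose that $Y$ is spherically distributed with no atom at zero. An elliptical $Y$ is covered after standardization. Put
\[
R=\|Y\|,\qquad U=\sqrt p\,Y/R,\qquad W=(X,R).
\]
Then $U$ has the uniform law $\nu$ on the sphere of radius $\sqrt p$, and $W$ collects the low-dimensional part of an observation. Let $Q=P_W\otimes\nu$, and suppose that $P$ has a density $1+h(w,u)$ with respect to $Q$. Define
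\[
\psi(w)=\int h^2(w,u)\,\nu(du),\qquad \phi^2=\E\psi(W).
\]
The number $\phi^2$ is Pearson's mean square contingency between $W$ and $U$. We make two assumptions.
\begin{itemize}
\item[(A1)] $\limsup\, 2n\phi^2/p<1$.
\item[(A2)] $np^{-1/2}\,\E[\psi(W)1\{\psi(W)>\eps\sqrt p\}]\to0$ for every $\eps>0$.
\end{itemize}
These limit the amount of dependence and say nothing about its form. The Lindeberg condition (A2) holds if $\psi$ is bounded, or if $n=O(p)$ and $\E\psi^3(W)=O(1)$. For example, if $X$ takes $c$ values whose probabilities given $R$ are bounded away from zero, then $\phi^2\le c-1$ and $\psi$ is bounded. If $X=g(Y)+e$, with $e$ an independent standard normal vector and $g$ any measurable function bounded by a constant, then all moments of $\psi(W)$ are bounded. In such examples both assumptions hold as soon as $n/p$ is below a positive constant.

The first two inverse moments are
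\[
m(w)=\E(U\mid W=w),\qquad A(w)=\E(UU'\mid W=w)-I_p .
\]
They satisfy $\E m(W)=0$, $\E A(W)=0$ and $\tr A(w)=0$. The components of $h(w,\cdot)$ in the spherical harmonics of degrees one and two are
\begin{equation}\label{h12}
h_1(w,u)=m(w)'u,\qquad h_2(w,u)=\frac{p+2}{2p}\,u'A(w)u,
\end{equation}
and Bessel's inequality gives $\|m\|^2+\|A\|^2/2\le\psi$. Define a vector of length $p^2$, a symmetric $p^2\times p^2$ matrix and a number by
\[
\lambda=\E[m(W)\otimes m(W)],\qquad K=\frac np\,\E[A(W)\otimes A(W)],\qquad \delta=\frac{n\|\lambda\|}{\sqrt{2p}} .
\]
Then $\tr K=0$ and $\|K\|\le2n\phi^2/p$. Under (A1) we may therefore set, for $0<t\le1$,
\begin{equation}\label{sigma}
\sigma^2(t)=\frac{tn^2}{2p}\,\lambda'(I-tK)^{-1}\lambda-\frac12\log\det(I-tK),\qquad \sigma=\sigma(1).
\end{equation}
We shall see that $\delta^2\le\sigma^2\le C(1+\delta^2)$ for a constant $C$.

The optimal statistic is a sum over paths and cycles through distinct observations. Write $m_i=m(W_i)$, $A_i=A(W_i)$ and $\xi_{ij}=U_i'U_j/\sqrt p$. To an unoriented path or cycle $\gamma$ with successive vertices $i_1,\ldots,i_l$ we attach a weight $c_\gamma$ and a variable $\xi_\gamma$:
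\[
\begin{array}{lll}
\text{path, }l\ge2: & c_\gamma=p^{-(l-1)/2}\,m_{i_1}'A_{i_2}\cdots A_{i_{l-1}}m_{i_l},\quad & \xi_\gamma=\xi_{i_1i_2}\cdots\xi_{i_{l-1}i_l};\\[3pt]
\text{cycle, }l\ge3: & c_\gamma=p^{-l/2}\,\tr(A_{i_1}\cdots A_{i_l}), & \xi_\gamma=\xi_{i_1i_2}\cdots\xi_{i_{l-1}i_l}\xi_{i_li_1};\\[3pt]
\text{cycle, }l=2: & c_\gamma=(2p)^{-1}\tr(A_{i_1}A_{i_2}), & \xi_\gamma=\xi_{i_1i_2}^2-1.
\end{array}
\]
Let $S_D=\sum c_\gamma\xi_\gamma$, the sum being over all paths and cycles with at most $D$ vertices.

For an orthogonal matrix $O$, let $P_O$ be the law of $(X,O'Y)$. All these laws have the same marginals and differ only in the orientation of the dependence. With $dO$ the Haar probability measure, the mixture $\bar P=\int P_O^n\,dO$ has the likelihood ratio
\[
L=\frac{d\bar P}{dQ^n}=\int\prod_{i=1}^n\{1+h(W_i,OU_i)\}\,dO .
\]

\begin{theorem}\label{th1}
Suppose that (A1) and (A2) hold and that $\delta=O(1)$. If $D\to\infty$ slowly enough, then under $Q^n$,
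\[
\log L=S_D-\sigma^2/2+o_P(1),
\]
and the bounded Lipschitz distance between $N(0,\sigma^2)$ and the conditional law of $S_D$ given $W_1,\ldots,W_n$ tends to zero in probability. If two such alternatives have the same $P_W$, $m$ and $A$, the total variation distance between their mixtures $\bar P$ tends to zero.
\end{theorem}

Call a test \emph{invariant} if it is unchanged when the same orthogonal matrix is applied to every $Y_i$. Any test that uses the $Y_i$ only through their distances or inner products is invariant. This includes $T_n$, distance covariance, tests with radial kernels, and tests based on nearest neighbours or spanning trees. An invariant test has the same power under $P^n$ as under $\bar P$. By Theorem \ref{th1}, its limiting power is therefore determined by $P_W$, $m$ and $A$.

\subsection{The power envelope}

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Let $P_0=P_X\otimes P_Y$, and define
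\[
\beta_n=\sup\Big\{\inf_O\E_{P_O^n}\varphi:\ 0\le\varphi\le1,\ \E_{P_0^n}\varphi\le\alpha\Big\}.
\]
The supremum runs over all tests, and these may depend on $P$. Hence $\beta_n$ bounds the power that any valid test of \eqref{hyp} can guarantee over the orientations. Averaging a test over $O$ shows that $\beta_n$ is also the largest power against $\bar P$, and the largest power of an invariant test against $P^n$ itself.

\begin{theorem}\label{th2}
Suppose that (A1) and (A2) hold. Then $\beta_n$ differs by $o(1)$ from the power of the most powerful level $\alpha$ test of
\[
(P_X\otimes P_R)^n\otimes N(0,1)\qquad\text{against}\qquad P_W^n\otimes N(\sigma,1).
\]
In particular, if $X$ is independent of $R$, or more generally if the total variation distance between $P_W^n$ and $(P_X\otimes P_R)^n$ tends to zero, then
\begin{equation}\label{env}
\beta_n=\Phi(\sigma-z_\alpha)+o(1),
\end{equation}
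and $\beta_n\to1$ if and only if $\delta\to\infty$.
\end{theorem}

So the high-dimensional problem splits into a classical one, namely the independence of $X$ and the scalar $\|Y\|$, and a single normal observation with mean $\sigma$. In the setting of \eqref{env}, if $\sigma$ is bounded away from zero and infinity, Theorem \ref{th1} and Le Cam's third lemma show that the test rejecting for $S_D>\sigma z_\alpha$ attains the envelope.

\subsection{Unknown mean and covariance}

Now let $Y=\mu+\Sigma^{1/2}Y^0$, with $Y^0\sim N(0,I_p)$, an unknown $\mu$ and an unknown nonsingular $\Sigma$. The quantities above are defined from $(X,Y^0)$. The classical way to remove $\mu$ and $\Sigma$ is to use a test that is unchanged under all nonsingular affine maps of the $Y_i$, as the tests of Wilks and Pillai are. Let $\beta_n^{\rm aff}$ be the largest power against $P^n$ of such a test at level $\alpha$. We say that the dependence is \emph{directional} if $R$ is independent of $(X,U)$. Equivalently, the law of $X$ given $Y^0$ is a function, of any form, of $Y^0/\|Y^0\|$.

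\begin{theorem}\label{th3}
Suppose that $Y$ is normal, the dependence is directional, (A1) and (A2) hold, and $\limsup p/n<1$. Then, with $\sigma(t)$ as in \eqref{sigma},
\[
\beta_n^{\rm aff}=\Phi\{\sigma(t)-z_\alpha\}+o(1),\qquad t=1-p/n .
\]
\end{theorem}

The cost of affine invariance is the same for every form of dependence: each edge of each path and cycle loses the fraction $p/n$ of its variance.

\section{Applications and examples}

\subsection{Optimality of the trace criteria}

The statistic $S_D$ depends on $m$ and $A$. In an important case it reduces to a known statistic that needs neither. For $p_1=1$, the tests of Wilks and Pillai both reject for large values of the squared sample multiple correlation $\hat\rho^2$.

\begin{theorem}\label{th4}
Let $X$ be a scalar with mean zero and variance one, bounded by a constant. Suppose that $Y$ is normal, the dependence is directional, (A1) and (A2) hold, $\|K\|\to0$, and $m(W)=bX$ for some vector $b$.
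\begin{itemize}
\item[(i)] If $\Sigma$ is a multiple of the identity, the test rejecting for $T_n>z_\alpha$ has asymptotic level $\alpha$ and power $\Phi(\delta-z_\alpha)+o(1)=\beta_n+o(1)$.
\item[(ii)] If $\limsup p/n<1$ and $\delta=O(1)$, the level $\alpha$ test based on $\hat\rho^2$ has power $\Phi(\delta\sqrt{1-p/n}-z_\alpha)+o(1)=\beta_n^{\rm aff}+o(1)$.
\end{itemize}
If $X$ takes two values and $n=o(p)$, then (A1), (A2) and the conditions on $K$ and $m$ hold for every directional dependence.
\end{theorem}

For a binary $X$, an isotropic normal $Y$ and $n=o(p)$, the test $T_n$ is thus asymptotically uniformly most powerful invariant over all directional alternatives. Even if $X$ is the indicator of an arbitrarily complicated cone, no invariant test improves on it. Parts (i) and (ii) also agree with an observation of \citet{LCY}, whose simulated powers for the tests of Wilks and Pillai fall faster than that of $T_n$ as $p$ approaches $n$.

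When $n$ is comparable to $p$, the second inverse moment enters. For example, let $X=\pm1$ with equal probabilities, let the dependence be directional, and let $\limsup 2n/p<1$. Then $m(W)=bX$ and $A(W)=BX$. If $B$ has eigenvalues $\omega_j$, and $b$ has coordinates $b_j$ in its eigenbasis, then \eqref{env} holds with
\[
\sigma^2=\frac{n^2}{2p}\sum_{j,k}\frac{b_j^2b_k^2}{1-n\omega_j\omega_k/p}-\frac12\sum_{j,k}\log\Big(1-\frac{n\omega_j\omega_k}p\Big).
\]

\subsection{Sharpness of the range}

If $m=0$ and $X$ is independent of $R$, Theorem \ref{th2} excludes consistent tests. The next result shows that the constant in (A1) is the best possible for this conclusion. It also shows that \eqref{env} itself fails once $n\phi^2/p$ exceeds a constant.

\begin{theorem}\label{th5}
There are directional alternatives with a binary $X$, satisfying (A2), for which $\beta_n\to1$ in each of the following situations:
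\begin{itemize}
\item[(i)] $m=0$ and $2n\phi^2/p\to1$;
\item[(ii)] $m=0$, $A=0$, $\phi^2=1$ and $n=20p$.
\end{itemize}
\end{theorem}

\section{Concluding remarks}

When only one dimension is large and $2n\phi^2/p$ stays below one, the loss of sensitivity reported for distance and kernel tests is shared by all invariant tests. Dependence that leaves no trace in the length of $Y$ or in the first two inverse moments cannot be detected without information on its orientation, such as sparsity. The power available against all other dependence is given by \eqref{sigma}.

The results have three limitations. The marginal law of $Y$ is spherical or elliptical, and in Theorem \ref{th3} it is normal with directional dependence. Outside Theorem \ref{th4}, the envelope is attained by a test that knows $m$ and $A$ up to a rotation, so it is a benchmark and not an adaptive procedure. Finally, we have not located the exact value of $n\phi^2/p$ at which higher moments begin to affect the power; it lies between $1/2$ and $20$.

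\section{Proofs}

\subsection{Lemmas}

Let $\mathcal H_k\subset L^2(\nu)$ be the space of real spherical harmonics of degree $k$, with $p\ge3$. Its dimension $d_k$ increases with $k$ and is at least $\binom{p+k-2}{k}$. We identify $\mathcal H_k$, isometrically and equivariantly, with the traceless symmetric tensors of order $k$. For a unit vector $f\in\mathcal H_k$, put
\[
a_f(O)=\int f(u)f(Ou)\,\nu(du)=\langle f,O^{\otimes k}f\rangle .
\]
Then $|a_f|\le1$, and Schur orthogonality gives $\int a_f^2\,dO=1/d_k$.

For a pairing $\pi$ of $2q$ slots, let $\Delta_\pi\in(\R^p)^{\otimes2q}$ have entry one where the indices agree along every pair, and zero elsewhere. Then $\|\Delta_\pi\|^2=p^q$, and $0\le\langle\Delta_\pi,\Delta_{\pi'}\rangle\le p^{q-1}$ for $\pi\ne\pi'$. By classical invariant theory, $\Pi=\int O^{\otimes2q}dO$ is the orthogonal projection on the span of the $\Delta_\pi$, and there are no invariant tensors of odd order. The same is true for $SO(p)$ and orders below $p$. We use three further known facts.
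\begin{itemize}
\item[(F1)] The representation of the symmetric group on the pairings of $2q$ slots is the direct sum of the irreducible representations of shapes $2\mu$, where $\mu$ runs over the partitions of $q$. The Gram matrix $(\langle\Delta_\pi,\Delta_{\pi'}\rangle)$ acts on the component $2\mu$ as the scalar $e_\mu=\prod(p+2c-r-1)$, the product being over the cells of $\mu$, with row $r$ and column $c$ \citep{CM,ZJ}.
\item[(F2)] A $B$-Lipschitz function of independent Haar elements of $SO(N)$, for the Euclidean metric, deviates from its mean by more than $x$ with probability at most $2\exp\{-(N-2)x^2/(24B^2)\}$ \citep[Theorem 5.17]{Meckes}.
\item[(F3)] If $\Psi$ belongs to the $k$th Wiener chaos and $j\ge2$, then $\E|\Psi|^j\le(j-1)^{kj/2}(\E\Psi^2)^{j/2}$ \citep[Chapter 5]{J97}.
\end{itemize}

\begin{lemma}\label{lem1}
Let $f\in\mathcal H_k$ be a unit vector, let $Z$ be a $p\times p$ matrix of independent standard normal variables, and put $\Psi=\langle f,Z^{\otimes k}f\rangle$. For even $j$ with $2\le j<p$,
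\begin{equation}\label{comp}
\int a_f^j\,dO\le(p-j)^{-kj/2}\,\E\Psi^j .
\end{equation}
Consequently, for a Haar matrix $O$ and $x>0$,
\begin{equation}\label{tail}
\Pr(|a_f|>x)\le\left\{\frac{(j-1)(k!)^{1/k}}{(p-j)\,x^{2/k}}\right\}^{kj/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $2q=kj$ and $z=\Pi f^{\otimes j}$. Then $\int a_f^j\,dO=\|z\|^2$. By Wick's formula, $\E Z^{\otimes2q}=\Gamma:=\sum_\pi\Delta_\pi\Delta_\pi'$, so $\E\Psi^j=\langle z,\Gamma z\rangle$. The map $\pi\mapsto\Delta_\pi$ commutes with permutations of the slots. Hence (F1) gives an orthogonal decomposition $z=\sum_\mu z_\mu$ into isotypic components, with $\Gamma z_\mu=e_\mu z_\mu$.

The tensor $z$ is symmetric within each of $j$ blocks of slots. By Young's rule, $z_\mu=0$ unless $\mu$ has at most $j$ rows, and in that case $e_\mu\ge(p-j)^q$. This proves \eqref{comp}.

Since $f$ is traceless, $\Psi$ is a homogeneous harmonic polynomial of degree $k$ in the entries of $Z$, so it lies in the $k$th chaos. Also $\E\Psi^2=\sum_\pi\langle f\otimes f,\Delta_\pi\rangle^2=k!$. Now \eqref{tail} follows from (F3) and Markov's inequality.
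\end{proof}

The next lemma is the main step. Its uniformity in $k$ is the reason why no smoothness is needed.

\begin{lemma}\label{lem2}
For every $\theta\in(0,1/2)$ there is a constant $C_\theta$ such that, for all $p\ge3$, all $k\ge2$ and all unit vectors $f\in\mathcal H_k$,
\[
\int\exp\{\theta p\,|a_f(O)|\}\,dO\le C_\theta .
\]
\end{lemma}

The statement fails at $\theta=1/2$. Indeed, for $f$ proportional to $u_1^2-1$ we have $a_f=(pO_{11}^2-1)/(p-1)$, and $pa_f$ converges in law to $\chi_1^2-1$. \citet{EKLM} transferred hypercontractivity from normal to Haar matrices by a different comparison, with an unspecified constant. Their inequality leads to a bound of this type for some small $\theta$. The constant in (A1) requires the full range.

\begin{proof}
It suffices to prove, for each $\theta<1/2$ and all large $p$, that
\begin{equation}\label{goal}
\Pr(|a_f|>x)\le Ce^{-\theta px},\qquad0<x\le1,
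\end{equation}
where $C$ and the lower bound on $p$ depend only on $\theta$. We first choose a small $x_0$ and then a large $k_0$, and distinguish four cases.

\smallskip\noindent{\it Case 1: $k\ge3$ and $x\le x_0$.} We claim that $\Pr(|a_f|>x)\le C\exp(-cpx^{2/3})$ for $x\le1$, with absolute constants $C,c>0$. This gives \eqref{goal} when $x_0\le(2c)^3$. Put $v=px^{2/k}\ge px^{2/3}$.

If $v\ge4ek$, let $j$ be the largest even integer not exceeding $v/(2ek)$. Then $v/(4ek)\le j\le p/2$. The bracket in \eqref{tail} is at most $2jk/v\le1/e$, so the probability is at most $e^{-v/(8e)}$.

If $v<4ek\le p/2$, then $px^{2/3}=v(v/p)^{k/3-1}\le4ek\,2^{1-k/3}$. This is bounded, so the claim is trivial.

If $4ek>p/2$, then $d_k\ge2^{\min(k,p-2)}\ge2^{p/22}$. We may assume $px^{2/3}\ge1$, and Chebyshev's inequality bounds the probability by $1/(d_kx^2)\le p^32^{-p/22}$. The claim follows.

\smallskip\noindent{\it Case 2: $k=2$ and $x\le x_0$.} Fix $\theta'\in(\theta,1/2)$ and require $\theta'(1-x_0)\ge\theta$. If the matrix $f$ has eigenvalues $\alpha_r$, then $\sum\alpha_r=0$, and $\Psi$ has the law of $\sum_{r,s}\alpha_r\alpha_s(Z_{rs}^2-1)$. The squares of the coefficients add up to one, so $\E e^{\pm\theta'\Psi}\le\exp\{\theta'^2/(1-2\theta')\}$. Since $y^j\le\{j/(e\theta')\}^je^{\theta'y}$ for $y\ge0$, inequality \eqref{comp} gives
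\[
\Pr(|a_f|>x)\le C\left\{\frac{j}{e\theta'(p-j)x}\right\}^j .
\]
Let $j$ be the largest even integer not exceeding $\theta px$; if $j=0$ there is nothing to prove. The bracket is at most $1/e$, and \eqref{goal} follows. This fixes $x_0$.

\smallskip\noindent{\it Case 3: $k\ge k_0$ and $x>x_0$.} We show that $\Pr(|a_f|>x_0)\le Ce^{-\theta p}$. If $k\ge p/4$, then $d_k\ge e^{p/2}$ for large $p$ by Stirling's formula, because $\frac54\log\frac54+\frac14\log4>\frac12$. Chebyshev's inequality then suffices.

Otherwise put $y=k/p<1/4$, choose an even $j$ with $|j-1/y|\le1$, and write $(j-1)y=1-s$. Then $0\le s\le2y$ and $kj=p(1-s+y)$. At $x=x_0$, the bracket in \eqref{tail} equals
\[
\frac{1-s}{e}\times\frac{e(k!)^{1/k}}{k}\cdot\frac p{p-j}\cdot x_0^{-2/k}.
\]
Since $j/p\le2/k$, the product of the last three factors is at most $e^{1/2-\theta}$ if $k_0$ is large. Moreover,
\[
(1-s+y)\{1-\log(1-s)\}\ge(1-s+y)(1+s)\ge1-4y^2+y\ge1 .
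\]
As $kj/2\le p$, the logarithm of the right side of \eqref{tail} is at most $-p/2+(1/2-\theta)p=-\theta p$. This fixes $k_0$.

\smallskip\noindent{\it Case 4: $2\le k<k_0$ and $x>x_0$.} Put $\eta=(1-2\theta)x_0/6$. Regard $f$ as a $p\times p^{k-1}$ matrix $M$. Let $V$ be spanned by the eigenvectors of $MM'$ with eigenvalues above $\eps^2$, and let $P_V$ be the projection on $V$. Since $\tr MM'=1$, we have $r=\dim V\le\eps^{-2}$. For $g,\tilde g\in SO(V^\perp)$, extended by the identity on $V$, changing one slot at a time gives
\[
\|g^{\otimes k}f-\tilde g^{\otimes k}f\|\le k\|(g-\tilde g)M\|\le k\eps\|g-\tilde g\| .
\]
Let $g_1,g_2$ be independent Haar elements of $SO(V^\perp)$, so that $g_1'Og_2$ has the law of $O$. Given $O$, the variable $a_f(g_1'Og_2)$ is $\sqrt2k\eps$-Lipschitz in $(g_1,g_2)$. Its mean is $\langle\bar f,O^{\otimes k}\bar f\rangle$, where $\bar f=\E g_1^{\otimes k}f$. By (F2) we can fix $\eps$, depending only on $\eta$ and $k_0$, so that a deviation larger than $\eta$ has probability at most $2e^{-p}$ for large $p$.

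Next, $\bar f$ is the projection of $f$ on the tensors invariant under $SO(V^\perp)$. These are spanned by products of a tensor over $V$ in some slots with copies of $(I-P_V)/\sqrt{p-r}$ in pairs of the remaining slots. There are boundedly many such arrangements of slots, and different arrangements are asymptotically orthogonal. Because $f$ is traceless, its contraction in two slots with $(I-P_V)/\sqrt{p-r}$ equals its contraction with $-P_V/\sqrt{p-r}$, whose norm is at most $\sqrt{r/(p-r)}$. Therefore $\|\bar f-P_V^{\otimes k}f\|=O(p^{-1/2})$ uniformly in $f$, and for large $p$,
\[
|\langle\bar f,O^{\otimes k}\bar f\rangle|\le\|P_VOP_V\|_{\rm op}^k+\eta\le\|P_VOP_V\|_{\rm op}^2+\eta\le\max_{v,w}\,(v'Ow)^2+5\eta .
\]
Here $v$ and $w$ run over an $\eta$-net of the unit sphere of $V$, whose size is bounded in terms of $\theta$. The usual bound for spherical caps gives $\Pr\{(v'Ow)^2>y\}\le2e^{-py/2}$. Hence
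\[
\Pr(|a_f|>x)\le2e^{-p}+Ce^{-p(x-6\eta)/2},
\]
and \eqref{goal} follows from the choice of $\eta$.
\end{proof}

We now expand $L$ over paths and cycles. Expansions of this kind go back to \citet{ALR} and \citet{J95}; \citet{BM} used cycles for spiked matrix models.

The \emph{shape} $\tau$ of a path or cycle records which of the two it is and its number $l$ of vertices. Its number of edges is $q(\tau)=l-1$ for a path and $q(\tau)=l$ for a cycle. Put
\[
\sigma_\tau^2=\frac{n^2}{2p}\lambda'K^{l-2}\lambda\quad\text{for a path},\qquad\sigma_\tau^2=\frac1{2l}\tr K^l\quad\text{for a cycle}.
\]
Write $(n)_l=n(n-1)\cdots(n-l+1)$. Let $\epsilon_\tau=2$ for the cycle with two vertices, and $\epsilon_\tau=1$ for all other shapes. By independence of the $W_i$, each $\sigma_\tau^2$ is a positive multiple of the mean of a square, and
\begin{equation}\label{shape}
\epsilon_\tau\sum_{\gamma\text{ of shape }\tau}\E c_\gamma^2=\frac{(n)_l}{n^l}\,\sigma_\tau^2,\qquad\sum_\tau t^{q(\tau)}\sigma_\tau^2=\sigma^2(t).
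\end{equation}
The single edge has $\sigma_\tau^2=\delta^2$. By (A1) there is $\kappa<1$ such that, for large $p$,
\begin{equation}\label{geo}
\sigma_\tau^2\le C(1+\delta^2)\kappa^l .
\end{equation}
Hence $t\delta^2\le\sigma^2(t)\le C(1+\delta^2)$.

A \emph{graph} $G$ will mean a possibly empty collection of vertex-disjoint paths and cycles in $\{1,\ldots,n\}$. It has $|G|$ vertices and $q(G)$ edges, and we put $c_G=\prod_{\gamma\in G}c_\gamma$ and $\xi_G=\prod_{\gamma\in G}\xi_\gamma$. By \eqref{shape}, $\sum_G\E c_G^2\le e^{\sigma^2}$. Since $m(W)$ and $A(W)$ are centred, $\E c_Gc_{G'}=0$ unless $G$ and $G'$ have the same vertex set. For fixed $D$ and bounded $\delta$, it follows that
\begin{equation}\label{replace}
\E\Big(\sum_{|G|\le D}c_Gr_G\Big)^2\le C_D\max_G\E r_G^2
\end{equation}
whenever the variables $r_G$ are independent of the weights.

Under $Q^n$, the joint moments of finitely many $\xi_{ij}$, $i<j$, converge to those of independent standard normal variables. To see this, represent the $U_i$ as normalized normal vectors, apply the central limit theorem over the $p$ coordinates, and note that each moment of $\xi_{12}$ is bounded.

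\begin{lemma}\label{lem3}
If (A1) holds and $\delta=O(1)$, then $\E_{Q^n}L^2=O(1)$ and
\[
\lim_{D\to\infty}\limsup_{n,p\to\infty}\ \E_{Q^n}\Big(L-\sum_{|G|\le D}c_G\xi_G\Big)^2=0 .
\]
\end{lemma}

\begin{proof}
Expectations are under $Q^n$. Write $L=\sum_{I\subset\{1,\ldots,n\}}L_I$, with $L_I=\int\prod_{i\in I}h(W_i,OU_i)\,dO$. The $L_I$ are orthogonal, and
\[
\E L_I^2=\int F(O)^{|I|}\,dO,\qquad F(O)=\E[h(W,U)h(W,OU)] .
\]
Split $F=F_1+F_2+F_+$ according to the harmonic degrees $1$, $2$ and at least $3$.

We first discard large sets $I$. We have $F_1(O)=\tr\{O\,\E[m(W)m(W)']\}$. This is $\|\lambda\|$-Lipschitz and has mean zero on each component of the orthogonal group. By (F2) and $\delta=O(1)$, every exponential moment of $n|F_1|$ is bounded. Each of $F_2+F_+$ and $F_+$ is a mixture of functions $a_f$ of degree at least two, with total weight at most $\phi^2$. Choose $\eta>0$ and $\theta<1/2$ with $(1+\eta)^2n\phi^2\le\theta p$ for large $p$. By Lemma \ref{lem2} and Jensen's inequality,
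\[
\int e^{(1+\eta)^2n|F_2+F_+|}\,dO\le C_\theta,\qquad\int e^{n|F_+|}\,dO\le C_\theta .
\]
H\"older's inequality now gives
\[
\sum_I(1+\eta)^{|I|}\E L_I^2=\int\{1+(1+\eta)F\}^n\,dO\le\int e^{(1+\eta)n|F|}\,dO\le C .
\]
Thus $\E L^2\le C$, and the sets with $|I|>D$ contribute at most $C(1+\eta)^{-D}$.

We next discard high degrees. Define $L_I^*$ as $L_I$, with $h_1+h_2$ in place of $h$. For fixed $j\ge1$, orthogonality gives
\begin{align*}
\E\Big\{\sum_{|I|=j}(L_I-L_I^*)\Big\}^2&=\binom nj\int\{F^j-(F-F_+)^j\}\,dO\\
&\le j\int n|F_+|\,(n|F|+n|F_+|)^{j-1}dO .
\end{align*}
The $L^2(dO)$ norm of $nF_+$ is at most $n\phi^2/\sqrt{d_3}=O(p^{-1/2})$. So the right side tends to zero, by the Cauchy--Schwarz inequality and the exponential bounds above.

It remains to evaluate $L_I^*$ for $|I|\le D$. Expand it by choosing a degree $k_i\in\{1,2\}$ for each $i\in I$. Put $(y_i,v_i)=(m_i,U_i)$ if $k_i=1$, and $(y_i,v_i)=(\frac{p+2}{2p}A_i,\,U_iU_i'-I_p)$ if $k_i=2$. The corresponding term vanishes if $\sum k_i$ is odd. If $\sum k_i=2q$, it equals $\langle\otimes_iy_i,\Pi\otimes_iv_i\rangle$ by \eqref{h12}. The Gram matrix of the tensors $p^{-q/2}\Delta_\pi$ differs from the identity by $O(1/p)$, so the term is
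\[
\sum_{\pi,\pi'}\{1_{\pi=\pi'}+O(1/p)\}\,\langle\otimes_iy_i,\,p^{-q/2}\Delta_\pi\rangle\,\langle p^{-q/2}\Delta_{\pi'},\,\otimes_iv_i\rangle,
\]
with nonrandom $O(1/p)$ terms.

A pairing defines a multigraph on $I$ with degrees $k_i$. If this has a loop, both kinds of inner product vanish, because the matrices $y_i$ and $v_i$ are traceless. Otherwise it is a graph $G$. If $G$ has $b$ vertices of degree two and $b'$ cycles of length two, it arises from $2^{b-b'}$ pairings. The first inner products for these pairings add up to $(1+2/p)^bc_G$.

The second inner product differs from $\xi_G$ by $o(1)$ in $L^2$. Indeed, a cycle of length two gives exactly $\xi_{ij}^2-1$. In any other component, choosing $-I_p$ in place of $U_iU_i'$ at $s\ge1$ vertices produces either $\pm p^{-s/2}$ times a product of variables $\xi_{ij}$, or the constant $\pm p^{1-l/2}$ for a cycle of length $l\ge3$.

Hence $L_I^*=\sum c_G(\xi_G+r_G)$, summed over the graphs with vertex set $I$. Here $r_G$ is a function of the $U_i$ and $\max_G\E r_G^2\to0$. An application of \eqref{replace} completes the proof.
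\end{proof}

Define the Hermite polynomials by $\exp(ax-a^2s^2/2)=\sum_ra^r\He_r(x;s^2)/r!$. For a finitely supported family $\mathbf r=(r_\tau)$ of nonnegative integers, let $M_{\mathbf r}=\sum c_G\xi_G$, summed over the graphs with $r_\tau$ components of each shape $\tau$. Let $M_\tau=\sum c_\gamma\xi_\gamma$, summed over the paths or cycles of shape $\tau$.

\begin{lemma}\label{lem4}
Suppose that (A1) and (A2) hold, $\delta=O(1)$, and $\sigma_\tau\to s_\tau$ for every $\tau$. Let $(\xi_{ij})$ be any symmetric, jointly exchangeable array, independent of the pairs $(m_i,A_i)$, whose joint moments for $i<j$ converge to those of independent standard normal variables. Then, conditionally on these pairs and in probability, any finite family of the $M_\tau$ converges in law to independent variables $\zeta_\tau\sim N(0,s_\tau^2)$. Moreover,
\begin{equation}\label{wick}
M_{\mathbf r}=\prod_\tau\frac{\He_{r_\tau}(M_\tau;s_\tau^2)}{r_\tau!}+o_P(1).
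\end{equation}
\end{lemma}

\begin{proof}
Only the joint law of the array and the pairs matters, so we may take the array independent of the $W_i$. By (A2) there are $\eps_p\to0$ such that
\[
np^{-1/2}\E[\psi(W)1_B(W)]=o(\eps_p),\qquad B=\{\psi>\eps_p\sqrt p\}.
\]
Then $n\Pr(W\in B)\to0$, so we may replace $m$ and $A$ by zero on $B$. After this replacement put $b_1=p^{-1/4}m$ and $b_2=p^{-1/2}A$. Up to a factor $1/2$ for each cycle of length two, $c_G$ is the contraction of the tensors $b_{\deg(i)}(W_i)$ along the edges of $G$.

Consider the tensors
\[
\Theta_{k_1\ldots k_s}=n\,\E[b_{k_1}(W)\otimes\cdots\otimes b_{k_s}(W)].
\]
We claim that their norms are $O(1)$ for $s=2$ and $o(1)$ for $s\ne2$. The choice of $\eps_p$ gives $\Theta_{11}=np^{-1/2}\lambda+o(1)$ and $\Theta_{22}=K+o(1)$ in norm. In particular, the truncation changes the first sum in \eqref{shape} by $o(1)$. The original $m$ and $A$ are centred, so
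\[
\|\Theta_k\|\le\sqrt2\,np^{-1/4}\E[\psi^{1/2}1_B]\le\sqrt2\,\eps_p^{-1/2}np^{-1/2}\E[\psi1_B]\to0 .
\]
For $s\ge2$, let $\tilde W$ be an independent copy of $W$. As $\|b_k\|^2\le2\eps_p$, the Cauchy--Schwarz inequality gives
\[
\|\Theta_{k_1\ldots k_s}\|^2=n^2\,\E\prod_{a=1}^s\langle b_{k_a}(W),b_{k_a}(\tilde W)\rangle\le(2\eps_p)^{s-2}\|\Theta_{k_1k_1}\|\,\|\Theta_{k_2k_2}\| .
\]
This proves the claim.

Put $\mathbf r!=\prod r_\tau!$, so that $\mathbf r!M_{\mathbf r}$ is a sum over ordered lists of disjoint components with prescribed shapes. Expand a joint moment $\E\prod_a\mathbf r_a!M_{\mathbf r_a}$, and sort the terms by the pattern in which the vertices of the graphs $G_a$ coincide. There are finitely many patterns. One with $v$ distinct vertices contributes a fixed constant times
\[
\frac{(n)_v}{n^v}\times(\text{a contraction of }v\text{ tensors }\Theta)\times\E\prod_a\xi_{G_a}.
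\]
A vertex that lies in $s$ of the graphs carries a tensor $\Theta_{k_1\ldots k_s}$. No edge is a loop, so repeated use of the Cauchy--Schwarz inequality bounds the contraction by the product of the norms. Hence every pattern contributes $O(1)$, and it contributes $o(1)$ unless each vertex lies in exactly two graphs.

For the remaining patterns we may replace the $\xi_{ij}$ by independent standard normal variables. By orthogonality of the Hermite polynomials, $\E\prod_a\xi_{G_a}$ then vanishes unless each pair of adjacent vertices is joined in exactly two components, with the same multiplicity. Since each vertex lies in only two components, two components that share an edge must also share the edges next to it. By connectedness they coincide.

Thus the components are matched in identical pairs, the two members of a pair come from different factors, and different pairs are disjoint. By \eqref{shape}, a pair of shape $\tau$ contributes $s_\tau^2$ in the limit. The sum over such matchings is the diagram formula \citep[Chapter 3]{J97} for
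\[
\E\prod_a\prod_\tau\He_{r_{a,\tau}}(\zeta_\tau;s_\tau^2).
\]
So the joint moments of the variables $\mathbf r!M_{\mathbf r}$ converge to those of the variables $\prod_\tau\He_{r_\tau}(\zeta_\tau;s_\tau^2)$. This gives the unconditional normal limit. Applied to the square of the difference between the two sides of \eqref{wick}, it also gives \eqref{wick}.

Finally, form $\tilde M_\tau$ from the same weights and an independent copy of the array. The same computation applies, except that matched components must use the same copy. Hence $(M_\tau)$ and $(\tilde M_\tau)$ converge jointly to two independent copies of $(\zeta_\tau)$. For a bounded continuous function $g$ of finitely many coordinates, the conditional mean of $g((M_\tau))$ therefore has a variance tending to zero. This proves the conditional statement.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Pass to a subsequence along which $\sigma_\tau\to s_\tau$ for all $\tau$. By \eqref{geo}, $\sigma^2\to s^2=\sum s_\tau^2$. Let $|\mathbf r|$ be the total number of vertices prescribed by $\mathbf r$, and put
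\[
\Lambda_D(x)=\sum_{|\mathbf r|\le D}\prod_\tau\frac{\He_{r_\tau}(x_\tau;s_\tau^2)}{r_\tau!}.
\]
For fixed $D$, Lemma \ref{lem4} gives $\sum_{|G|\le D}c_G\xi_G=\Lambda_D((M_\tau))+o_P(1)$. Also, $S_D$ is the sum of the $M_\tau$ over the shapes with $l\le D$ vertices.

The variable $\Lambda_D(\zeta)$ is a partial sum of the orthogonal expansion of $\exp(\sum_\tau\zeta_\tau-s^2/2)$. By \eqref{geo}, the mean square of the remainder is
\[
\sum_{|\mathbf r|>D}\prod_\tau\frac{s_\tau^{2r_\tau}}{r_\tau!}\le\kappa^{D/2}\exp\Big(\sum_\tau\kappa^{-l/2}s_\tau^2\Big)\le C\kappa^{D/2}.
\]
The sum of the $\zeta_\tau$ with $l>D$ has variance at most $C\kappa^D$. These bounds do not depend on the subsequence. With Lemma \ref{lem3} and the continuous mapping theorem, they show that for every $\eps>0$,
\[
\lim_{D\to\infty}\limsup_{n,p\to\infty}Q^n\big\{|L-\exp(S_D-\sigma^2/2)|>\eps\big\}=0 .
\]
For fixed $D$, Lemma \ref{lem4} also shows that $S_D$ is conditionally asymptotically normal, with mean zero and a variance within $C\kappa^D$ of $\sigma^2$. Letting $D\to\infty$ slowly proves the first two assertions.

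If two alternatives have the same $P_W$, $m$ and $A$, they have the same $Q$, $S_D$ and $\sigma$. The difference of their likelihood ratios then tends to zero in probability. It is bounded in $L^2$ by Lemma \ref{lem3}, so it tends to zero in $L^1$. \qed

\subsection{Proof of Theorem \ref{th2}}

By passing to subsequences we may assume that $\sigma\to s\in[0,\infty]$. Suppose first that $s<\infty$. Let $\ell=\ell(W_1,\ldots,W_n)$ be the density, with respect to $P_W^n$, of the absolutely continuous part of $(P_X\otimes P_R)^n$. The Neyman--Pearson lemma, in its dual form, gives
\begin{equation}\label{NP}
\beta_n=\inf_{c\ge0}\big\{c\alpha+\E_{Q^n}(L-c\ell)_+\big\}=\inf_{c\ge0}\big\{c\alpha+1-\E_{Q^n}\min(L,c\ell)\big\}.
\end{equation}
The best power in the product problem of the theorem is given by the same formula, with $L$ replaced by $\exp(\sigma\zeta-\sigma^2/2)$ for an independent standard normal $\zeta$.

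The functions $a\mapsto\E\{\min(L,a)\mid W_1,\ldots,W_n\}$ on $[0,\infty)$ are nondecreasing and bounded by one. By Theorem \ref{th1} they converge pointwise, in probability, to $\E\min(e^{s\zeta-s^2/2},a)$. This limit is continuous and increases from zero to one, so the convergence is uniform in $a$. The same holds with $\exp(\sigma\zeta-\sigma^2/2)$ in place of $L$. Taking $a=c\ell$ shows that the two versions of \eqref{NP} differ by $o(1)$.

Now let $s=\infty$, so that $\delta\to\infty$. The power in the product problem tends to one. Replace each $U_i$, independently with probability $1-\eps$, by a fresh draw from $\nu$. This preserves $P_0$, commutes with rotations and turns $h$ into $\eps h$. It therefore preserves (A1) and (A2) and turns $\delta$ into $\eps^2\delta$. Given $B>0$, choose $\eps$ so that $\eps^2\delta=B$. A test applied to the modified data is a randomized test for the original data, so the first part gives $\liminf\beta_n\ge\Phi(B-z_\alpha)$. Hence $\beta_n\to1$.

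Formula \eqref{env} follows at once, and the last assertion follows from $\delta^2\le\sigma^2\le C(1+\delta^2)$. \qed

\subsection{Proof of Theorem \ref{th3}}

By invariance, take $\mu=0$ and $\Sigma=I_p$. As the dependence is directional, $Q=P_0$ and the weights $c_G$ are functions of $\mathbf X=(X_1,\ldots,X_n)'$. Let $\mathbf Y$ be the $n\times p$ data matrix, let $J=I_n-11'/n$, and let $H$ be the projection on the column space of $J\mathbf Y$. The pair $(\mathbf X,H)$ is a maximal invariant, and it has the same law under $P^n$ and $\bar P$. Its likelihood ratio is therefore
\[
L^{\rm aff}=\E_{Q^n}(L\mid\mathbf X,H).
\]
Suppose first that $\delta=O(1)$. Pass to a subsequence along which $t=1-p/n$ converges; its limit is positive. We work under $Q^n$.

Put $N=J\mathbf Y\mathbf Y'J$. For $i\ne j$, the moments of $N_{ij}-Y_i'Y_j$ are bounded, and $Y_i'Y_j/\sqrt p=\xi_{ij}R_iR_j/p$. So all moments of $\xi_{ij}-N_{ij}/\sqrt p$ tend to zero.

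The law of $N$ is invariant under orthogonal maps of $\R^n$ that fix the vector $1$. Its nonzero eigenvalues are those of $\mathbf Y'J\mathbf Y$, a standard $p$-dimensional Wishart matrix with $n-1$ degrees of freedom. Hence, given $H$, the matrix $N$ has the law of $\sum_{s=1}^{n-1}z_sz_s'$, with $z_s$ independent $N(0,H)$. Define
\[
\eta_{ij}=\frac{(n-1)H_{ij}}{\sqrt{pt}}=\frac{\E(N_{ij}\mid H)}{\sqrt{pt}},\qquad i\ne j .
\]
This array is jointly exchangeable, and its moments are bounded by Jensen's inequality. Also $nH_{ii}/(n-1)$ has the ${\rm Beta}\{p/2,(n-1-p)/2\}$ law. It follows that every fixed principal submatrix of $nH/p$ tends to the identity in probability.

Now apply the central limit theorem to $\sum z_sz_s'$. Given $H$, a fixed finite family of the $\xi_{ij}$ is asymptotically distributed as
\[
\sqrt t\,\eta_{ij}+\sqrt{1-t}\,g_{ij},
\]
where the $g_{ij}$ are independent standard normal variables. This has two consequences.

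First, the $\xi_{ij}$ are asymptotically independent standard normal. Dividing characteristic functions shows that the $\eta_{ij}$ are too. Their moments converge because all of them are bounded.

Second, $\E\,\He_k(\sqrt t\,x+\sqrt{1-t}\,g_{12};1)=t^{k/2}\He_k(x;1)$. With $\eta_G$ defined in the same way as $\xi_G$, this gives
\[
\E(\xi_G\mid H)-t^{q(G)/2}\eta_G\to0
\]
for each fixed graph. The convergence holds in probability, and then in $L^2$ by boundedness of the moments.

Conditional expectation is a contraction in $L^2$. By Lemma \ref{lem3}, exchangeability and \eqref{replace},
\[
\lim_{D\to\infty}\limsup_{n,p\to\infty}\E\Big(L^{\rm aff}-\sum_{|G|\le D}t^{q(G)/2}c_G\eta_G\Big)^2=0 .
\]
Apply Lemma \ref{lem4} to the array $(\eta_{ij})$, and repeat the proof of Theorem \ref{th1} with $M_\tau$ and $\sigma_\tau$ multiplied by $t^{q(\tau)/2}$. By \eqref{shape}, for slowly increasing $D$,
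\begin{equation}\label{laff}
\log L^{\rm aff}=\sum_{|\gamma|\le D}t^{q(\gamma)/2}c_\gamma\eta_\gamma-\sigma^2(t)/2+o_P(1),
\end{equation}
and the sum is asymptotically $N(0,\sigma^2(t))$. The argument based on \eqref{NP}, with $\ell=1$, gives the result.

If $\delta\to\infty$, replace each $X_i$, independently with probability $1-\eps$, by a fresh draw from $P_X$. This preserves the null law and affine invariance, and turns $h$ into $\eps h$. As before we obtain $\beta_n^{\rm aff}\to1$. \qed

\subsection{Proof of Theorem \ref{th4}}

Take $\mu=0$ and $\Sigma=I_p$. Here $\delta=n\|b\|^2/\sqrt{2p}$, and $\|K\|\to0$ gives $\sigma^2(t)=t\delta^2\{1+o(1)\}+o(1)$. If $\delta=O(1)$, only the single edges contribute to $S_D$. So Theorem \ref{th1} gives, under the null hypothesis,
\begin{equation}\label{edge}
\log L=\delta\,\frac{\sqrt2}n\sum_{i<j}X_iX_j\xi_{ij}-\frac{\delta^2}2+o_P(1).
\end{equation}

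(i) The estimator $\hat\gamma_{yy}$ has mean $p$ and variance $O(p/n+p^2/n^2)$ \citep{Sri}, and $\hat\gamma_{xx}\to1$ in probability. Hence, under either hypothesis,
\[
T_n=\frac{1+o_P(1)}{n\sqrt{2p}}\sum_{i,j}C_{ij}Y_i'Y_j,\qquad (C_{ij})=J\mathbf X\mathbf X'J-S_{xx}J .
\]
The matrix $(C_{ij})$ is traceless, has bounded entries and is independent of the $R_i$. So the diagonal terms add up to $\sum C_{ii}(R_i^2-p)=O_P(\sqrt{np})$. With $V_{ac}=\sum_{i\ne j}X_i^aX_j^cY_i'Y_j$, the other terms add up to
\[
V_{11}-2\bar XV_{10}+(\bar X^2+S_{xx}/n)V_{00}.
\]
Put $\vartheta=\E(XY)$. It is zero under the null hypothesis and equals $b\,\E R/\sqrt p$ under the alternative. We have $\E V_{11}=n(n-1)\|\vartheta\|^2$ and $\E V_{10}=\E V_{00}=0$. As $X$ is bounded, Hoeffding's variance formula shows that each $V_{ac}$ has variance $O(n^2p+n^3\|\vartheta\|^2)=O\{n^2p(1+\delta)\}$. If $\delta\to\infty$, it follows that $T_n/\delta\to1$ in probability under the alternative, and the power tends to one.

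Under the null hypothesis, the same bounds and $Y_i'Y_j/\sqrt p=\xi_{ij}R_iR_j/p$ give
\[
T_n=\frac{\sqrt2}n\sum_{i<j}X_iX_j\xi_{ij}+o_P(1).
\]
The null law of $T_n$ given a nonconstant $\mathbf X$ does not depend on $\mathbf X$, by rotational invariance of $J\mathbf Y$. So it tends to $N(0,1)$ by Theorem 2.1 of \citet{LCY}, quoted after \eqref{Tn}. For bounded $\delta$, \eqref{edge} and Le Cam's third lemma give the power $\Phi(\delta-z_\alpha)+o(1)$. This equals $\beta_n+o(1)$ by \eqref{env}.

(ii) We have $\hat\rho^2=\mathbf X'H\mathbf X/\mathbf X'J\mathbf X$, and
\begin{align*}
\mathbf X'\Big(H-\frac p{n-1}J\Big)\mathbf X={}&\sum_{i\ne j}X_iX_jH_{ij}+\sum_i(X_i^2-1)\Big(H_{ii}-\frac pn\Big)\\
&+\frac p{n(n-1)}\sum_{i\ne j}X_iX_j .
\end{align*}
Under the null hypothesis the last two sums have mean zero and bounded variance. With $t=1-p/n$, we obtain
\[
\frac n{\sqrt{2pt}}\Big(\hat\rho^2-\frac p{n-1}\Big)=\frac{\sqrt2}n\sum_{i<j}X_iX_j\eta_{ij}+o_P(1).
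\]
The left side is asymptotically $N(0,1)$, because $\hat\rho^2$ has the ${\rm Beta}\{p/2,(n-1-p)/2\}$ law. By \eqref{laff}, $\log L^{\rm aff}$ equals $\sqrt t\,\delta$ times this statistic, minus $t\delta^2/2$, plus $o_P(1)$. Le Cam's third lemma and Theorem \ref{th3} give (ii).

Finally, let $X$ take two values. Their probabilities are bounded below, since $X$ is bounded and standardized. Hence $\psi$ is bounded and (A2) holds. Also $\phi^2\le1$, so $n=o(p)$ gives (A1) and $\|K\|\to0$. A centred function of a two-valued centred $X$ is linear, so $m(W)=bX$. \qed

\subsection{Proof of Theorem \ref{th5}}

In both examples $X=\pm1$ with equal probabilities, and $R$ is independent of $(X,U)$.

(i) Let $h=x(u_1^2-1)/p$. Since $|h|\le1$, this defines a joint law satisfying (A2). We have $m=0$, $\phi^2\sim2/p^2$ and, by \eqref{h12},
\[
A=\frac{2x}{p+2}\Big(e_1e_1'-\frac{I_p}p\Big).
\]
Suppose that $2n\phi^2/p\to c<1$. Then the largest eigenvalue of $K$ tends to $c$. As $\tr K=0$ and $-\log(1-y)-y\ge0$ for $y<1$, we get $\liminf\sigma^2\ge-\{\log(1-c)+c\}/2$. This bound tends to infinity as $c\uparrow1$. For a fixed $P$, the power $\beta_n$ is nondecreasing in $n$. So \eqref{env} shows that $\beta_n\to1$ when $2n\phi^2/p\to1$.

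(ii) Let $g(y)=\sgn(y)\,\sgn(a-y)\,\sgn(a+y)$. By continuity we can choose $a>0$ so that the first coordinate $e_1'U$ of $U$ is uncorrelated with $g(e_1'U)$. Put $X=g(e_1'U)$. Then $h=xg(u_1)$, so $\psi=1$ and $m=0$. Also $A=0$, because $g$ is odd.

Reject when there is a unit vector $v$ with $X_i=g(v'U_i)$ for all $i$. This test is invariant and has power one. By Sauer's lemma, affine half-spaces produce at most $\{en/(p+1)\}^{p+1}$ sign patterns on $n$ points. For $n=20p$, the size of the test is therefore at most $(20e)^{3(p+1)}2^{-20p}$, which tends to zero. \qed

\end{document}
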